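# The Exact Minimax Risk of Classification from Positive, Negative, and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification from positive, negative, and unlabeled data (*PNU classification*) can exploit unlabeled data without a cluster or manifold assumption. Its existing theory gives variance comparisons and convergence rates, but does not say how well the best possible learner performs. In this paper, we determine the minimax excess risk up to a factor $1+o(1)$, for sparse linear classifiers and for the hardest finite models. One explicit formula covers every noise level, including the regime where the sample sizes are only proportional to the model complexity. It is attained by an exponentially weighted vote. The formula shows that unlabeled data help precisely when the class proportions of the labeled data differ from the class-prior, and it says by how much. We also find a sharp threshold for an *unknown* class-prior: on one side it costs nothing, and on the other it cannot be estimated. Finally, we extend the characterization to any number of classes observed through arbitrary known mixtures.

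## 1. Introduction

Unlabeled data are usually much cheaper than labeled data, so it matters how much they are worth. Most answers rely on an assumption that ties the labels to the input distribution (Chapelle et al., 2006).

Sakai et al. (2017) proposed an approach that needs no such assumption. Building on classification from positive and unlabeled data (*PU classification*; du Plessis et al., 2014), they combined the three samples into an unbiased risk estimator. They proved that, for a fixed classifier and infinitely many unlabeled samples, it can have smaller variance than the supervised (*PN*) estimator. Hirose et al. (2026) showed that, for symmetric losses, it is variance-optimal among linear unbiased estimators, and linked the variance to a generalization bound. Niu et al. (2016) compared PN and PU classification through upper bounds.

These results leave open what an arbitrary learner can achieve. Rates cannot settle this question, because for comparable sample sizes the benefit of unlabeled data is a constant factor. In PU classification, upper and lower bounds are known to match up to constant or logarithmic factors (Coudray et al., 2023; Mansouri & Ben-David, 2025). In supervised classification, optimal rates are known for sparse linear classifiers (Abramovich & Grinshtein, 2019) and for VC classes at every noise level (Mathiasen et al., 2026). The exact constant is known for the class of all labelings of a finite set (Kontorovich & Pinelis, 2019).

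In this paper, we determine the minimax excess risk of PNU classification including its constant. We prove non-asymptotic upper and lower bounds in terms of one function, defined by a Jensen–Shannon divergence among three Bernoulli distributions. From this function we read off the value of unlabeled data. We then remove the assumption that the class-prior is known, and treat general mixtures of classes.

Our upper bound builds on prediction with expert advice. For a labeled sample in its natural proportions, it reduces to the bound of Cesa-Bianchi et al. (1997), whose optimality for *sequential* prediction was studied by Vovk (1998); see also Haussler et al. (1994). Our lower bounds adapt soft covering (Wyner, 1975; Han & Verdú, 1993) and the all-or-nothing phenomenon in sparse estimation (Reeves et al., 2019). What is new is the optimal way to combine the three samples, and the proof that no learner with access to the whole data set can improve on it.

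## 2. Background

In this section, we fix the notation and state the problem.

### 2.1 Notation

Let $p_P$ and $p_N$ be the class-conditional distributions on $\mathbb R^d$, and let $\theta_P,\theta_N>0$ be the class-priors. We observe independent i.i.d. samples of sizes $n_P$, $n_N$, and $n_U$ from
$$p_P,\qquad p_N,\qquad p_U:=\theta_Pp_P+\theta_Np_N .$$
At least two of the sizes are positive. Let $n$ be their sum, $n_*$ the smallest positive size, and $\theta_*:=\min\{\theta_P,\theta_N\}$. The class-prior is known, except in Section 4.3. We use the normalized sizes
$$a:=\frac{n_P}{\theta_P},\quad b:=\frac{n_N}{\theta_N},\quad c:=n_U,\quad S:=a+b+2c,\quad \rho:=\frac{S}{\min\{a,b\}+c}.$$
Thus $a=b$ means that the labeled data have the same class proportions as the population.

We write $H$ for the binary entropy and $\mathrm{kl}(\cdot\|\cdot)$ for the binary relative entropy, both in nats. The risk of a classifier $g\colon\mathbb R^d\to\{\pm1\}$ is
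$$R(g):=\theta_P\,p_P(g=-1)+\theta_N\,p_N(g=+1).$$

### 2.2 PNU Classification

For $j\in\{P,N,U\}$, let $\widehat\pi_j(g)$ be the fraction of sample $j$ on which $g=+1$. Under the zero-one loss, the estimator of Sakai et al. (2017) with parameter $\eta\in[-1,1]$ is
$$\widehat R^\eta(g)=(1+\eta)\theta_P\bigl(1-\widehat\pi_P(g)\bigr)+(1-\eta)\theta_N\widehat\pi_N(g)+\eta\bigl(\widehat\pi_U(g)-\theta_P\bigr).$$

### 2.3 Minimax Excess Risk

A *model* $\mathcal G$ is a set of classifiers. Let $R^*:=\inf_{g\in\mathcal G}R(g)$, and let $\Pi_{\mathcal G}(n)$ be the largest number of sign patterns that $\mathcal G$ produces on $n$ points. For a noise level $L\in[0,1]$, define
$$\mathcal E(\mathcal G,L):=\inf_{\widehat g}\ \sup_{(p_P,p_N):\,R^*\le L}\ \bigl\{\mathrm E[R(\widehat g)]-R^*\bigr\}.$$
The learner $\widehat g$ may be randomized and need not belong to $\mathcal G$. The case $L=0$ is noiseless, and $L=1$ allows every distribution. We make the usual measurability assumptions.

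## 3. PNU Classification by Weighted Voting

In this section, we define the formula for the minimax excess risk and a learner that attains it.

### 3.1 Information in the Three Samples

For $\pi_P,\pi_N\in[0,1]$, put
$$\pi_U:=\frac{\pi_P+\pi_N}{2},\qquad q:=\frac{(a+c)\pi_P+(b+c)\pi_N}{S},$$
$$\phi(\pi_P,\pi_N):=a\,\mathrm{kl}(\pi_P\|q)+b\,\mathrm{kl}(\pi_N\|q)+2c\,\mathrm{kl}(\pi_U\|q). \tag{1}$$
This is a weighted Jensen–Shannon divergence. It equals $SH(q)-aH(\pi_P)-bH(\pi_N)-2cH(\pi_U)$, so it is continuous. The stated $q$ minimizes the right-hand side of (1), so $\phi$ is also convex. Define
$$J(\delta):=\min\{\phi(\pi_P,\pi_N):\pi_P-\pi_N=\delta\},\qquad \delta\in[0,1].$$
The function $J$ is continuous, convex, and strictly increasing, with $J(0)=0$. For a complexity $D>0$, define
$$\boxed{\ \Psi(D,L):=\max\bigl\{w\delta:\ 0\le w\le\theta_*,\ \ 0\le\delta\le1,\ \ w(1-\delta)\le L,\ \ wJ(\delta)\le D\bigr\}.\ } \tag{2}$$
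Rescaling $w$ shows that
$$\Psi(\alpha D,L)\le\alpha\Psi(D,L)\qquad\text{for }\alpha\ge1. \tag{3}$$

To interpret (2), consider a region in which each class has mass $w$. Suppose that the best classifier outputs $+1$ there with probability $\pi_P$ on positives and $\pi_N$ on negatives, and is correct elsewhere. Its risk is $w(1-\delta)$, whereas a learner that cannot find it has risk $w$. The data carry $wJ(\delta)$ nats about this classifier, and $D$ nats are needed to find it.

### 3.2 PNU Voting

Fix $\delta\in(0,1)$ and a minimizer $(\pi_P,\pi_N)$ in the definition of $J(\delta)$. Let
$$t_j:=\operatorname{logit}\pi_j-\operatorname{logit}q,\qquad F_j(v):=\ln(1-v+ve^{t_j}),$$
with $t_j:=0$ if $n_j=0$. The $t_j$ are finite by Lemma 7. Define
$$\lambda_P:=at_P+ct_U,\qquad \lambda_N:=-bt_N-ct_U,\qquad \lambda:=\max\{\lambda_P,\lambda_N\},$$
$$\ell_P(v):=\lambda_P-aF_P(v)-cF_U(v),\qquad \ell_N(v):=-bF_N(v)-cF_U(v).$$
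We use one of two link functions on $[0,1]$:
$$\sigma_1:=\frac{\ell_N}{\ell_P+\ell_N},\qquad
\sigma_2:=\begin{cases}1-\ell_P/\lambda&(\theta_N\le\theta_P),\\ \ell_N/\lambda&(\theta_N>\theta_P).\end{cases}$$

Fix $\epsilon\in(0,1)$ and let $m:=\lceil(1-\epsilon)n\rceil$. *PNU voting* with link $\sigma$ classifies a test point as follows.

1. Draw $i$ uniformly from $\{1,\dots,m\}$ and let $x_i$ be the test point.
2. For each $l\ne i$, independently draw a tag $j_l$, equal to $j$ with probability $n_j/n$. Let $x_l$ be the next unused point of sample $j_l$. If a sample runs out, predict arbitrarily.
3. Give each distinct pattern $(g(x_1),\dots,g(x_m))$, $g\in\mathcal G$, the weight $\exp\bigl(\sum_{l<i}t_{j_l}\mathbf 1[g(x_l)=+1]\bigr)$.
4. Let $v_i$ be the weighted fraction of patterns whose $i$th entry is $+1$. Predict $+1$ with probability $\sigma(v_i)$.

When $a,b>0$, we have $\lambda_P=\lambda_N$. The weight accumulated over the whole data set is then proportional to $\exp(-\lambda\widehat R^\eta(g))$ with $\eta=-ct_U/\lambda$. The vote therefore uses the PNU risk, with a parameter determined by (1).

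### 3.3 Choice of Parameters

Let $D':=D/(1-\epsilon)$ and $L>0$. If $D'\ge\theta_*J(1)$, we always predict the more probable class. Otherwise, let $\delta_0\in(0,1)$ solve $\theta_*J(\delta_0)=D'$.

- If $L<\theta_*(1-\delta_0)$, we use $\sigma_1$ and the solution $\delta\in(\delta_0,1)$ of $LJ(\delta)=D'(1-\delta)$.
- If $L\ge\theta_*(1-\delta_0)$, we use $\sigma_2$ and $\delta=\delta_0$.

The case $L=0$ is handled by letting $L\downarrow0$.

## 4. Theoretical Analyses

In this section, we first show that $\Psi$ is the minimax excess risk, and then derive consequences and extensions. The proofs of the theorems are in Appendix A.

### 4.1 Matching Upper and Lower Bounds

**Theorem 1.** *If $\ln\Pi_{\mathcal G}(n)\le D$, then for every $\epsilon\in(0,1)$, PNU voting gives*
$$\mathcal E(\mathcal G,L)\le\frac{\Psi(D,L)}{1-\epsilon}+3e^{-\epsilon^2n_*/2}.$$

For the lower bound, arrange $kM$ features $x^{(l,u)}$ in $k$ blocks of size $M\ge2$. Let $\mathcal H_{k,M}$ consist of the $M^k$ classifiers
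$$h_i(x):=\operatorname{sign}\Bigl(\sum_{l=1}^k x^{(l,i_l)}\Bigr),\qquad i\in\{1,\dots,M\}^k.$$

**Theorem 2.** *If $\mathcal G\supseteq\mathcal H_{k,M}$, then*
$$\mathcal E(\mathcal G,L)\ge\Bigl(1-\frac{4\sqrt\rho}{(\ln M)^{1/4}}\Bigr)\Psi(k\ln M,L).$$

Both bounds hold for all sample sizes, class-priors, and noise levels. Together they give our main result.

**Theorem 3.** *Consider a sequence of problems of either of the following types.*

1. *$\mathcal G=\mathcal H_{1,M}$ and $D=\ln M\to\infty$.*
2. *$\mathcal G=\{\operatorname{sign}(\beta^\top x+\beta_0):\|\beta\|_0\le k\}$ on $\mathbb R^d$ and $D=k\ln(d/k)$, where $d/k\to\infty$ and $\ln(e+n/k)=o(\ln(d/k))$.*

*The sample sizes, the class-prior, and $L$ may vary arbitrarily, provided that $\rho$ is bounded and $\ln(1/\Psi(D,L))=o(n_*)$. Then*
$$\mathcal E(\mathcal G,L)=(1+o(1))\,\Psi(D,L).$$
*In the first case, the same holds for the supremum of $\mathcal E(\mathcal G,L)$ over all models with $M$ members.*

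Theorem 3 includes PN classification ($c=0$) and PU classification ($b=0$). Bounded $\rho$ allows $n_U$ to be arbitrarily larger than $n_P$ and $n_N$. The theorem also covers $n\asymp D$, where the excess risk does not vanish and variances do not determine it.

### 4.2 Value of Unlabeled Data

**Theorem 4.** *The function $\Psi$ has the following properties.*

*(a) If $a=b$, it does not depend on $c$. Wherever $\Psi<\theta_*$, it is strictly decreasing in $a$ and $b$, and also in $c$ if $a\ne b$. It is never below its value at the sizes $(\frac{a+b}2,\frac{a+b}2,0)$.*

*(b) Suppose that $L_*:=\min\{L,\theta_*\}>0$, and put*
$$n_{\mathrm{eff}}:=\frac{2ab+c(a+b)}{a+b+2c},\qquad z:=\frac{D}{L_*n_{\mathrm{eff}}}.$$
*Then*
$$\frac1{\sqrt{1+z}}\le\frac{\Psi(D,L)}{\sqrt{L_*D/n_{\mathrm{eff}}}}\le1+\sqrt z .$$

*(c) In the noiseless case,*
$$\Psi(D,0)=\min\Bigl\{\theta_*,\ \frac{D}{S\,H\bigl(\frac{a+c}{S}\bigr)-2c\ln2}\Bigr\}.$$

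By part (a), unlabeled data have no minimax value when the labeled data have the natural class proportions. Otherwise, unless the problem is hopeless, the three samples together are strictly better than any two.

Part (b) gives the exchange rate when $z\to0$. As $c$ grows from $0$ to $\infty$, the effective sample size $n_{\mathrm{eff}}$ moves from the *harmonic mean* of $a$ and $b$ to their *arithmetic mean*. The resulting gain is unbounded as the imbalance grows.

The exchange rate depends on the noise level. By part (c), the equivalent number of naturally proportioned labels at $L=0$ is $J(1)/(2\ln2)$. For $a=9b$, the equivalent numbers of labels are as follows.

| | $c=0$ | $c=5b$ | $c\to\infty$ |
|---|---|---|---|
| Noisy ($z\to0$) | $1.80\,b$ | $3.40\,b$ | $5\,b$ |
| Noiseless | $2.34\,b$ | $3.81\,b$ | $5\,b$ |

Theorem 4 also decides between PU and PN classification in the minimax sense. When $z\to0$, PU classification has the larger effective sample size if and only if
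$$\frac{3\theta_P}{n_P}+\frac2{n_U}<\frac{\theta_N}{n_N}.$$
For $\theta_P=1/2$ and $n_U\to\infty$, this is $n_P>3n_N$. It agrees with the variance comparison of Sakai et al. (2017), whereas the comparison of upper bounds by Niu et al. (2016) gives $n_P>n_N$. In the noiseless case, the crossing point moves to $n_P\approx3.40\,n_N$.

### 4.3 Unknown Class-Prior

Now let $\theta:=\theta_P$ be unknown. Consider models with $M$ members, in the regime
$$n\to\infty,\qquad n_j/n\to\nu_j>0\ \text{ for all }j,\qquad (\ln M)/n\to\tau>0. \tag{4}$$
Define
$$\tau_*(\theta,L):=\min\sum_{j\in\{P,N,U\}}\nu_j\,\mathrm{kl}(\pi_j\|q).$$
Here the minimum is over $q,\pi_P,\pi_N\in[0,1]$ with $\theta(1-\pi_P)+(1-\theta)\pi_N\le L$, and now $\pi_U:=\theta\pi_P+(1-\theta)\pi_N$. The threshold $\tau_*$ is positive exactly when $L<\theta_*$.

**Theorem 5.** *Assume (4).*

*(a) There are an estimator $\widehat\theta$ and a learner $\widehat g$, using neither $\theta$ nor $L$, with the following property. For every fixed $(\theta,L)$ with $\tau<\tau_*(\theta,L)$,*
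$$\widehat\theta\to\theta\ \text{ in probability},\qquad \mathrm E[R(\widehat g)]-R^*\le\Psi(\ln M,L)+o(1),$$
*uniformly over models with $M$ members and distributions with class-prior $\theta$ and $R^*\le L$.*

*(b) Let $\theta<\theta'$ and $\tau>\max\{\tau_*(\theta,L),\tau_*(\theta',L)\}$. Consider $\mathcal H_{1,M}$ and the distributions with $R^*\le L$ and class-prior $\theta$ or $\theta'$. Every test between the two class-priors has worst-case error probability at least $1/2-o(1)$. If $\theta\le1/2\le\theta'$, every learner also has worst-case expected risk at least $1/2-o(1)$.*

Thus, below the threshold, the minimax excess risk for a known class-prior is attained without knowing it. No irreducibility or anchor-set assumption is needed.

### 4.4 General Mixtures

Consider $K$ classes with a fixed known class-prior. Suppose that there are finitely many samples, with sample $j$ drawn from a fixed known mixture $\sum_y\Theta_{jy}p_y$. This includes multi-class PNU classification and learning from several unlabeled sets. It also includes complementary or noisy labels with a known transition matrix, after grouping the data by observed label. The matrix $\Theta$ need not have full rank.

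Let $V$ be a finite-valued variable and $A\in\{1,\dots,K\}$. A family $(P_y)$ of laws of $(V,A)$ defines two experiments:

- In the *test* experiment, $Y$ follows the class-prior and $(V,A)\sim P_Y$.
- In the *training* experiment, a tag $C$ follows $(\nu_j)$ and $(V,A)\sim\sum_y\Theta_{Cy}P_y$.

Let $\mathrm{MI}$ denote mutual information, and define
$$\Phi(\tau,L):=\sup\Bigl\{\min_f\Pr(f(V)\ne Y)-\Pr(A\ne Y):\ \Pr(A\ne Y)\le L,\ \ \mathrm{MI}(A;C\mid V)\le\tau\Bigr\},$$
where the supremum is over all such families.

**Theorem 6.** *Assume (4) and fix $L$. The supremum of the minimax excess risk over all input spaces and all models of $M$ classifiers converges to $\Phi(\tau,L)$.*

For PNU data, Theorem 3 shows that (2) solves this variational problem.

### 4.5 Minimization vs. Voting

We finally discuss whether it suffices to minimize $\widehat R^\eta$ over a model with $M$ members.

In one regime, it does. For $\theta_P=1/2$, Hoeffding's lemma bounds the expected excess risk of the minimizer by
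$$\sqrt{\frac{\ln M}{2}\Bigl(\frac{(1+\eta)^2}{2a}+\frac{(1-\eta)^2}{2b}+\frac{\eta^2}{c}\Bigr)}.$$
At $\eta=c(a-b)/(2ab+c(a+b))$, this equals $\sqrt{\ln M/(2n_{\mathrm{eff}})}$. By Theorems 3 and 4, the method of Sakai et al. (2017) with the zero-one loss is therefore asymptotically minimax when $\theta_P=1/2$, $L=1$, and $z\to0$.

In the noiseless case, however, every learner that outputs a member of the model can lose an unbounded factor. Take $\mathcal H_{1,M}$ and put all positives at $(1,\dots,1)$. For negatives, let one uniformly chosen hidden coordinate always equal $-1$. Let the other coordinates be independent signs, equal to $+1$ with probability $\gamma:=1-M^{-1/(2(n_N+n_U))}$.

Even if all labels are revealed, each wrong coordinate is consistent with the data with probability at least $M^{-1/2}$. The posterior is uniform on the consistent coordinates. Since $\mathrm E[1/(1+\mathrm{Bin}(M-1,p))]\le1/(Mp)$, the expected excess risk is at least $(1-M^{-1/2})\theta_N\gamma$, whatever $n_P$ is.

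For $n_N=n_U=\lceil\ln M\rceil$ and a fixed class-prior, this lower bound stays above a positive constant as $M\to\infty$. In contrast, Theorems 1 and 4(c) make the excess risk of voting arbitrarily small when $n_P/n_N$ is a large enough constant.

## 5. Conclusions

We determined the minimax excess risk of PNU classification, with its constant, for sparse linear classifiers and for the hardest finite models. This gives the value of unlabeled data without distributional assumptions at every noise level. We also located the threshold at which an unknown class-prior becomes an obstacle, and extended the characterization to general mixtures.

For other models, such as dense hyperplanes, Theorem 1 remains valid but need not be tight. PNU voting also enumerates sign patterns, so it is not efficient for large $k$. Exact constants for every VC class, and for efficient learners, remain open.

## A. Proofs of Theorems

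We first record two calculations. If $\pi_P-\pi_N=\delta>0$, then
$$\pi_P-q=\frac{(b+c)\delta}{S},\qquad q-\pi_N=\frac{(a+c)\delta}{S},\qquad q-\pi_U=\frac{(a-b)\delta}{2S}. \tag{5}$$
In particular, $\pi_N<q<\pi_P$. The derivative of $\phi$ under a common shift of $\pi_P$ and $\pi_N$ is
$$a\operatorname{logit}\pi_P+b\operatorname{logit}\pi_N+2c\operatorname{logit}\pi_U-S\operatorname{logit}q, \tag{6}$$
where terms with zero coefficient are omitted.

### A.1 Proof of Theorem 1

**Lemma 7.** *Let $\delta\in(0,1)$ and $B:=J(\delta)+\lambda(1-\delta)$. The numbers $t_j$ are finite, $0<B\le\lambda$, and on $[0,1]$,*
$$0\le\ell_P\le\lambda,\qquad0\le\ell_N\le\lambda,\qquad\ell_P+\ell_N\ge B.$$

*Proof.* If $a>0$, then (6) tends to $+\infty$ as $\pi_P\to1$, so the minimizer has $\pi_P<1$. Likewise, $\pi_N>0$ if $b>0$. Hence all $t_j$ are finite.

At the minimizer, (6) equals $\lambda_P-\lambda_N$. It can be positive only if $\pi_N=0$, and negative only if $\pi_P=1$. In all cases,
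$$\lambda_P(1-\pi_P)+\lambda_N\pi_N=\lambda(1-\delta). \tag{7}$$

The functions $F_j$ are concave, so $\ell_P$ and $\ell_N$ are convex. For each nonempty sample,
$$F_j'(q)=\frac{\pi_j-q}{q(1-q)},\qquad F_j(q)=t_j\pi_j-\mathrm{kl}(\pi_j\|q).$$
By the first identity, $\ell_P+\ell_N=\lambda_P-aF_P-bF_N-2cF_U$ is minimized at $q$. By the second identity and (7), its minimum is
$$\lambda_P-\lambda_P\pi_P+\lambda_N\pi_N+J(\delta)=B.$$

Next, $\ell_N(0)=0$. Using $e^{t_j}-1=(\pi_j-q)/(q(1-\pi_j))$ and (5),
$$\ell_N'(0)=\frac{\delta}{qS}\Bigl(\frac{b(a+c)}{1-\pi_N}+\frac{c(a-b)}{2(1-\pi_U)}\Bigr)\ge\frac{\delta bc}{qS}\Bigl(\frac1{1-\pi_N}-\frac1{2(1-\pi_U)}\Bigr)\ge0,$$
because $2(1-\pi_U)\ge1-\pi_N$. Similarly, $\ell_P(1)=0$ and
$$-\ell_P'(1)=\frac{\delta}{(1-q)S}\Bigl(\frac{a(b+c)}{\pi_P}+\frac{c(b-a)}{2\pi_U}\Bigr)\ge0,$$
because $2\pi_U\ge\pi_P$. By convexity, both functions are nonnegative.

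Their other endpoint values are $\ell_P(0)=\lambda_P$ and $\ell_N(1)=\lambda_N$, so both are at most $\lambda$. Finally, $B\le\ell_P(0)+\ell_N(0)\le\lambda$. This gives $\lambda\delta\ge J(\delta)>0$, and hence $B>0$. ∎

Suppose first that the samples never run out. Let $(j_l,x_l)_{l\le m}$ be i.i.d. tagged points, and define $v_1,\dots,v_m$ as in Section 3.2. The total weight of the patterns starts at no more than $e^D$, and step $i$ multiplies it by $e^{F_{j_i}(v_i)}$. The final total is at least the weight of any one pattern. Hence, for every $g\in\mathcal G$,
$$\sum_{i=1}^m\bigl(t_{j_i}\mathbf 1[g(x_i)=+1]-F_{j_i}(v_i)\bigr)\le D.$$

The vote $v_i$ depends on $x_i$ and on the other tagged points, but not on $j_i$. Let $\mathrm E_P$ and $\mathrm E_N$ denote expectations in which $x_i$ is drawn from $p_P$ and $p_N$, independently of the other points. Since
$$n_Pp_P=a\theta_Pp_P,\qquad n_Np_N=b\theta_Np_N,\qquad n_Up_U=c\theta_Pp_P+c\theta_Np_N,$$
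the expectation of the $i$th summand, multiplied by $n$, is
$$\theta_P\mathrm E_P\bigl[\ell_P(v_i)-\lambda_P\mathbf 1[g(x_i)=-1]\bigr]+\theta_N\mathrm E_N\bigl[\ell_N(v_i)-\lambda_N\mathbf 1[g(x_i)=+1]\bigr].$$
Averaging over $i$ and optimizing over $g$ gives
$$\frac1m\sum_{i=1}^m\bigl(\theta_P\mathrm E_P[\ell_P(v_i)]+\theta_N\mathrm E_N[\ell_N(v_i)]\bigr)\le D'+\lambda R^*. \tag{8}$$
The expected risk of the learner is the left-hand side of (8) with $(\ell_P,\ell_N)$ replaced by $(1-\sigma,\sigma)$.

**The link $\sigma_1$.** Lemma 7 gives $B(1-\sigma_1)\le\ell_P$ and $B\sigma_1\le\ell_N$. Put $w:=D'/J(\delta)$, so that $w<\theta_*$ and $L=w(1-\delta)$. Since $\lambda\ge B$, (8) bounds the excess risk by
$$\frac{D'+(\lambda-B)L}{B}=\frac{w\bigl(J(\delta)+\lambda(1-\delta)\bigr)}{B}-L=w\delta\le\Psi(D',L).$$

**The link $\sigma_2$.** If $\theta_N\le\theta_P$, then $\lambda(1-\sigma_2)=\ell_P$ and $\lambda\sigma_2\le\ell_N+\lambda-B$. The other case is symmetric. Since $\lambda-B=\lambda\delta-J(\delta)$ and $D'=\theta_*J(\delta)$, the excess risk is at most
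$$\frac{D'+(\lambda-B)\theta_*}{\lambda}=\theta_*\delta\le\Psi(D',L).$$

**The remaining cases.** If $D'\ge\theta_*J(1)$, the constant classifier has risk $\theta_*=\Psi(D',L)$. Otherwise, for $L=0$, we let $L\downarrow0$ in the bound for $\sigma_1$. Then $\delta\to1$ and $w\delta\to D'/J(1)=\Psi(D',0)$.

Finally, the number of points requested from sample $j$ is binomial with mean at most $(1-\epsilon)n_j$. By the Chernoff bound, a nonempty sample runs out with probability at most
$$\exp\bigl(n_j(\epsilon+\ln(1-\epsilon))\bigr)\le e^{-\epsilon^2n_j/2}.$$
A union bound and (3) complete the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 8.** *Suppose that independent observations have densities $r_l\le\rho$ with respect to reference probability measures. Let $\Lambda$ be the product of these densities at the observations. Then, for $s\in(0,1]$,*
$$\mathrm E[\Lambda^s]\le\exp\bigl(s(1+s)\rho^s\,\mathrm E[\ln\Lambda]\bigr).$$

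*Proof.* For $0\le r\le\rho$,
$$r^{1+s}-1-(1+s)(r-1)\le s(1+s)\rho^s(r\ln r-r+1).$$
Indeed, both sides vanish with their first derivatives at $r=1$, and their second derivatives are ordered. Integrate against each reference measure, use $1+u\le e^u$, and multiply over $l$. ∎

Let $s:=(\ln M)^{-1/4}$. We may assume that $4\sqrt\rho\,s<1$, since $\mathcal E(\mathcal G,L)\ge0$. Put $\kappa:=1-s(2+\ln\rho)$. Then
$$\kappa\ge1-2\sqrt\rho\,s,\qquad \kappa(1+s)\rho^s\le1-s. \tag{9}$$
The first inequality uses $\ln\rho\le2(\sqrt\rho-1)$. The second uses $(1-s)/(1+s)\ge1-2s$ and $\rho^{-s}\ge1-s\ln\rho$.

**Choice of parameters.** Let $(w,\delta)$ attain $\Psi(k\ln M,L)$. There is a minimizer for $J(\delta)$ with $\pi_N\le1/2\le\pi_P$. Indeed, the logit is concave on $(0,1/2]$, so (6) is nonpositive while $\pi_P\le1/2$. Symmetrically, it is nonnegative while $\pi_N\ge1/2$.

The definition of $q$ gives $q\ge\pi_P/\rho$ and $1-q\ge(1-\pi_N)/\rho$. Therefore
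$$\frac{\pi_j}{q}\le\rho,\qquad\frac{1-\pi_j}{1-q}\le\rho,\qquad q(1-q)\ge\frac1{4\rho}. \tag{10}$$

**Construction.** Let $Q$ make all features independent $N(\mu,1)$ variables, with $\mu$ chosen so that $Q(h_i=+1)=q$. Define
$$r_{j,i}(x):=\begin{cases}\pi_j/q&(h_i(x)=+1),\\(1-\pi_j)/(1-q)&(h_i(x)=-1).\end{cases}$$
In instance $i$, the measure $\theta_Pp_P$ is $\kappa w\,r_{P,i}Q$ plus an atom of mass $\theta_P-\kappa w$ at $(1,\dots,1)$. The measure $\theta_Np_N$ is $\kappa w\,r_{N,i}Q$ plus an atom of mass $\theta_N-\kappa w$ at $(-1,\dots,-1)$. The continuous part of $p_U$ is then $2\kappa w\,r_{U,i}Q$, and
$$R^*\le R(h_i)=\kappa w(1-\delta)\le L.$$

Let $\mathrm E_i$ refer to instance $i$, and let $\mathrm E_0$ refer to the null law in which each $r_{j,i}$ is replaced by $1$. The likelihood ratio $\Lambda_i$ of the data against the null law satisfies
$$\mathrm E_i[\ln\Lambda_i]=\kappa wJ(\delta)\le\kappa k\ln M.$$

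**The posterior is nearly unrelated to the truth.** Fix $i$ and $T\subseteq\{1,\dots,k\}$. Let $\Lambda_{i,T}$ be the likelihood ratio when we retain, for each point, only whether it is an atom and its features $(l,i_l)$ with $l\in T$.

Under $r_{j,i}Q$, the $k$ selected features are exchangeable, while under $Q$ they are i.i.d. By convexity of relative entropy, the successive terms in its chain rule are therefore nondecreasing. This gives the form of Han's inequality
$$\mathrm E_i[\ln\Lambda_{i,T}]\le\frac{|T|}{k}\mathrm E_i[\ln\Lambda_i]\le\kappa|T|\ln M.$$

Let $Z:=M^{-k}\sum_{i'}\Lambda_{i'}$. Let $Z_T$ be the part of this sum over indices that agree with $i$ exactly on $T$. Under instance $i$, the unselected features of non-atomic points are independent Gaussian noise. Integrating them out turns each $\Lambda_{i'}$ in $Z_T$ into $\Lambda_{i,T}$, and there are at most $M^{k-|T|}$ such terms. Jensen's inequality, Lemma 8, (9), and (10) now give
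$$\mathrm E_i[Z_T^s]\le M^{-s|T|}\,\mathrm E_i[\Lambda_{i,T}^s]\le M^{-s^2|T|}. \tag{11}$$

Draw the true index $I$ uniformly, draw the data, and draw $I'$ from the posterior. Let $O$ be the fraction of blocks in which $I$ and $I'$ agree. Put $Z_{\ge u}:=\sum_{|T|\ge uk}Z_T$, defined relative to $I$. The data have density $Z$ with respect to the null law, so $\mathrm E[Z^{-s}]=\mathrm E_0[Z^{1-s}]\le1$. By the Cauchy–Schwarz inequality, subadditivity of $x\mapsto x^s$, and (11),
$$\Pr(O\ge u)=\mathrm E\Bigl[\frac{Z_{\ge u}}Z\Bigr]\le\mathrm E\Bigl[\Bigl(\frac{Z_{\ge u}}Z\Bigr)^{s/2}\Bigr]\le\sqrt{\mathrm E[Z_{\ge u}^s]}\le\bigl(2M^{-s^2u}\bigr)^{k/2}.$$
Integrating the minimum of this bound and $1$ over $u$ yields
$$\mathrm E[O]\le\frac{\ln2+2/k}{s^2\ln M}\le3s^2. \tag{12}$$

**Excess risk.** Put
$$\xi_i:=\frac{\mathbf 1[h_i=+1]-q}{q(1-q)},$$
so that $r_{P,i}-r_{N,i}=\delta\xi_i$ and $\int\xi_i\,dQ=0$. A classifier that outputs $+1$ with probability $\sigma(x)$ has risk at least $\kappa w(1-\delta\int\xi_i\sigma\,dQ)$ in instance $i$. Its excess risk is therefore at least
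$$\kappa w\delta\Bigl(1-\int\xi_i\sigma\,dQ\Bigr).$$

Under $Q$, the sums defining two classifiers are jointly Gaussian, with correlation equal to their fraction of common blocks. Functions of two such variables have at most the same correlation (Gebelein, 1941). By (10), $\int\xi_I\xi_{I'}\,dQ\le4\rho\,O$.

Let $\bar\xi$ be the posterior mean of $\xi_I$. For any data-dependent $\sigma$, (12) gives
$$\mathrm E\int\xi_I\sigma\,dQ=\mathrm E\int\bar\xi\,\bigl(\sigma-\tfrac12\bigr)dQ\le\frac12\Bigl(\mathrm E\int\bar\xi^{\,2}dQ\Bigr)^{1/2}=\frac12\Bigl(\mathrm E\int\xi_I\xi_{I'}\,dQ\Bigr)^{1/2}\le s\sqrt{3\rho}.$$
Every learner thus has average excess risk at least
$$\kappa w\delta\bigl(1-s\sqrt{3\rho}\bigr)\ge(1-4\sqrt\rho\,s)\,\Psi(k\ln M,L).\qquad∎$$

### A.3 Proof of Theorem 3

In the second case, $\mathcal G$ contains $\mathcal H_{k,\lfloor d/k\rfloor}$. Hyperplanes on $k$ fixed features have VC dimension $k+1$, so Sauer's lemma gives
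$$\ln\Pi_{\mathcal G}(n)\le k\ln\frac{ed}{k}+(k+1)\ln\Bigl(e+\frac{en}{k+1}\Bigr)=(1+o(1))D.$$
In the first case, $\ln\Pi_{\mathcal G}(n)\le D$ for every model with $M$ members.

Choose $\epsilon\to0$ with $\epsilon^2n_*/\ln(1/\Psi)\to\infty$. Since $\Psi\le1/2$, the additive term in Theorem 1 is $o(\Psi)$. The claim follows from Theorems 1 and 2 and (3). ∎

### A.4 Proof of Theorem 4

**(a)** Taking $\pi_U=1/2$ and replacing $q$ by $1/2$ in (1) gives
$$J(\delta)\le(a+b)\,\mathrm{kl}\bigl(\tfrac{1+\delta}2\big\|\tfrac12\bigr).$$
If $a=b$, then $\phi$ is convex and invariant under $(\pi_P,\pi_N)\mapsto(1-\pi_N,1-\pi_P)$. Its constrained minimum is thus attained at $\pi_U=q=1/2$, and equality holds. This proves the first and last claims.

Now increase one of $a,b,c$, where $a\neq b$ if $c$ is increased. Fix $\delta>0$ and take the minimizing $(\pi_P,\pi_N,q)$ for the larger value. By (5), the corresponding term of (1) is positive. Evaluating the smaller weights at the same triple shows that $J(\delta)$ has strictly increased.

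Let $(w,\delta)$ attain $\Psi<\theta_*$ for the larger value. For the smaller value, the constraint $wJ(\delta)\le D$ is slack. We can then increase $\delta$ if $\delta<1$, or increase $w$ if $\delta=1$. This proves strict monotonicity.

**(b)** By (5),
$$a(\pi_P-q)^2+b(\pi_N-q)^2+2c(\pi_U-q)^2=n_{\mathrm{eff}}\,\delta^2/2.$$
We always have $\mathrm{kl}(\pi\|q)\ge2(\pi-q)^2$. If $\pi,q\in[\frac{1-\delta}2,\frac{1+\delta}2]$, Taylor's theorem also gives $\mathrm{kl}(\pi\|q)\le2(\pi-q)^2/(1-\delta^2)$. Choosing $\pi_U=1/2$ for the upper bound, we obtain
$$n_{\mathrm{eff}}\,\delta^2\le J(\delta)\le\frac{n_{\mathrm{eff}}\,\delta^2}{1-\delta^2}.$$

The pair $w=L_*$, $\delta=\sqrt{z/(1+z)}$ is therefore feasible, which proves the lower bound. An optimal pair has $w\le L_*+\Psi$. Hence $\Psi^2=w\cdot w\delta^2\le(L_*+\Psi)D/n_{\mathrm{eff}}$, which implies the upper bound.

**(c)** If $L=0$ and $w>0$, then $\delta=1$. Substituting $\pi_P=1$ and $\pi_N=0$ gives $J(1)=SH((a+c)/S)-2c\ln2$. ∎

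### A.5 Proof of Theorem 5

**(a)** Hold out $\lceil\sqrt n\rceil$ points from each sample. Let $n_j'$ be the remaining sizes, compute $\widehat\pi_j$ on the remaining points, and write $\pi_j(g):=p_j(g=+1)$. Choose $g_0\in\mathcal G$ to maximize
$$\widehat\Gamma(g):=\min_q\sum_j\nu_j\,\mathrm{kl}(\widehat\pi_j(g)\|q).$$
This is a continuous function of the three fractions. Applying the law of large numbers to a best classifier in $\mathcal G$ gives, with probability $1-o(1)$,
$$\widehat\Gamma(g_0)\ge\tau_*(\theta,L)-o(1). \tag{13}$$

For a fixed $g$, there are at most $(n+1)^3$ possible triples of fractions. Each has probability at most $\exp(-\sum_jn_j'\,\mathrm{kl}(\widehat\pi_j\|\pi_j(g)))$. A union bound over $\mathcal G$ shows that, with probability $1-o(1)$,
$$\sum_jn_j'\,\mathrm{kl}\bigl(\widehat\pi_j(g_0)\|\pi_j(g_0)\bigr)\le\ln M+4\ln(n+1). \tag{14}$$

For large $n$, (13) and (14) force $|\pi_P(g_0)-\pi_N(g_0)|$ to exceed a positive constant. Otherwise, along a subsequence of outcomes, all three $\pi_j(g_0)$ would converge to a common $q$, and the fractions $\widehat\pi_j(g_0)$ would converge as well. Lower semicontinuity of $\mathrm{kl}$ and (14) would give $\lim\widehat\Gamma(g_0)\le\tau$, contradicting (13).

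Let $\widetilde\pi_j$ be the held-out fractions for $g_0$. We use the standard confusion-matrix estimator (see Lipton et al., 2018),
$$\widehat\theta:=\frac{\widetilde\pi_U-\widetilde\pi_N}{\widetilde\pi_P-\widetilde\pi_N},$$
clipped to $[0,1]$ and set to $1/2$ if undefined. Its denominator is bounded away from zero with probability $1-o(1)$, so it is consistent.

Next, run the learner of Section 3 on the remaining points, with $\epsilon=n^{-1/4}$. Do so once for each pair $(\theta',L')$ of multiples of $n^{-2}$ in $(0,1)$. One pair satisfies $|\theta'-\theta|\le n^{-2}$ and $L+n^{-2}\le L'\le L+2n^{-2}$.

Changing the class-prior from $\theta$ to $\theta'$ changes the law of the data by at most $1/n$ in total variation, and each risk by at most $n^{-2}$. Theorem 1 therefore applies to this candidate, up to an error $o(1)$.

Its bound is $\Psi(\ln M,L)+o(1)$. Indeed, the changes in the class-prior and sample sizes multiply $\theta_*$ and $J$ by $1+o(1)$, which is absorbed by rescaling $w$. The same argument handles $L'$ if $L>0$. If $L=0$, a pair feasible for $L'$ has $w\le\sqrt{L'}$ or $\delta\ge1-\sqrt{L'}$. In the latter case, $J(\delta)/J(1)\to1$.

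Finally, select the candidate with the smallest held-out PN risk, computed with $\widehat\theta$. There are at most $n^4$ candidates. By Hoeffding's inequality and the consistency of $\widehat\theta$, all their risks are estimated within $o(1)$ with probability $1-o(1)$. All these estimates are uniform over the models and distributions. This proves (a).

For (b), we use the following version of soft covering.

**Lemma 9.** *Let $\Lambda_1,\dots,\Lambda_M$ be likelihood ratios as in Lemma 8, with a common null law and a fixed bound $\rho$. Suppose that $\mathrm E_i[\Lambda_{i'}]=1$ for $i'\ne i$, and that $\mathrm E_i[\ln\Lambda_i]\le(1-\epsilon)\ln M$ for a fixed $\epsilon>0$. As $M\to\infty$, the total variation distance between the uniform mixture and the null law tends to zero.*

*Proof.* Fix $s\in(0,1]$ with $(1+s)\rho^s\le1+\epsilon$, and put $Z:=M^{-1}\sum_i\Lambda_i$. Subadditivity, Jensen's inequality, and Lemma 8 give
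$$\mathrm E_i[Z^s]\le M^{-s}\mathrm E_i[\Lambda_i^s]+1\le1+M^{-s\epsilon^2}.$$
The relative entropy of the mixture from the null law is thus $\mathrm E[\ln Z]\le s^{-1}\ln\mathrm E[Z^s]\to0$. Pinsker's inequality completes the proof. ∎

**(b)** Let $(\pi_P,\pi_N,q)$ attain $\tau_*(\theta,L)$, and let $(\pi_P',\pi_N',q')$ attain $\tau_*(\theta',L)$. Let $Q$ be the product law on $\{\pm1\}^M$ whose coordinates equal $+1$ with probability $q$ in the first half and $q'$ in the second.

For class-prior $\theta$, choose a coordinate uniformly from the first half. Obtain $p_P$ and $p_N$ from $Q$ by changing its probability of $+1$ to $\pi_P$ and $\pi_N$. Then $R^*\le L$. For $\theta'$, use the second half in the same way.

Since $q=\sum_j\nu_j\pi_j$, each one-point likelihood ratio against $Q$ is at most $1/\min_j\nu_j$. The data, together with one test point from either class, have relative entropy $n\tau_*+o(n)$ from i.i.d. draws from $Q$. Likelihood ratios for different coordinates are independent under the null law. By Lemma 9, all four resulting mixtures are within $o(1)$ of the same null law. This proves the claim about tests.

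It follows also that a learner predicts $+1$ with the same average probability $u$, up to $o(1)$, for both classes and both class-priors. Its two average risks are, up to $o(1)$,
$$\theta(1-u)+(1-\theta)u\qquad\text{and}\qquad\theta'(1-u)+(1-\theta')u.$$
If $\theta\le1/2\le\theta'$, one of them is at least $1/2$. ∎

### A.6 Proof of Theorem 6

We first note that
$$\Phi(\alpha\tau,L)\le\alpha\,\Phi(\tau,L)\qquad\text{for }\alpha\ge1. \tag{15}$$
To see this, modify $P_y$ so that, with probability $1-1/\alpha$, $A=y$ and $V$ is a new symbol revealing $y$. This divides the objective, the error of $A$, and the conditional mutual information by $\alpha$.

**Upper bound.** Replace each input by its vector of $M$ predictions, so that the input space is finite. Randomized learners then form a compact convex set on which the expected excess risk is continuous and affine. By the minimax theorem, it suffices to bound the Bayes excess risk for each finitely supported prior on admissible distributions.

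Draw a distribution from this prior, and let $G$ be a best classifier for it. Draw $m=\lceil(1-\epsilon)n\rceil$ tagged points $W_l=(C_l,x_l)$, i.i.d. given the distribution, with tag law $(\nu_j)$. As in Russo & Van Roy (2016), the chain rule and data processing give
$$\ln M\ge\mathrm{MI}(G;W_1,\dots,W_m)\ge\sum_{l=1}^m\mathrm{MI}\bigl(G(x_l);C_l\mid x_l,W_{<l}\bigr).$$

Let $P_y$ be the law of $V:=(i,W_{<i},x)$ and $A:=G(x)$, where $i$ is uniform on $\{1,\dots,m\}$ and $x\sim p_y$. Each tag is independent of the distribution and of the past. Hence
$$\mathrm{MI}(A;C\mid V)\le\frac{\ln M}{m},\qquad\Pr(A\ne Y)=\mathrm E[R^*]\le L.$$

The best predictor $f(V)$ can be implemented by a learner unless a sample runs out, which has probability $o(1)$. The Bayes excess risk is therefore at most $\Phi((\ln M)/m,L)+o(1)$. Apply (15) and let $\epsilon\downarrow0$.

**Lower bound.** By (15), it suffices to consider a feasible family with $\mathrm{MI}(A;C\mid V)<\tau$. Let $q(\cdot\mid V)$ be the conditional law of $A$ in the training experiment, defined arbitrarily at values of $V$ with probability zero. Perturb it to have full support while keeping
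$$\mathrm E\Bigl[\ln\frac{\Pr(A\mid V,C)}{q(A\mid V)}\Bigr]<\tau.$$

Take inputs $(V,A_1,\dots,A_M)$, and let classifier $i$ output $A_i$. In instance $i$ and class $y$, draw $(V,A_i)$ from $P_y$, and draw all other coordinates independently from $q(\cdot\mid V)$. Then $R^*\le\Pr(A\ne Y)\le L$. In the null law, $A_i$ is also drawn from $q(\cdot\mid V)$.

Under the null law, the likelihood ratios have mean one and are independent given the values of $V$. Their one-point factors are bounded by a constant. Lemma 9 therefore applies to the data together with one test point from any class.

Under the null law, the test label is independent of everything the learner sees, given the test value of $V$. Every learner thus has average risk at least $\min_f\Pr(f(V)\ne Y)-o(1)$. Subtracting $\Pr(A\ne Y)$ and taking the supremum over feasible families completes the proof. ∎
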